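# The speed limit of positively damped Chebyshev series in the FEAST SVDsolver

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CJ-FEAST SVDsolver of Jia and Zhang applies subspace iteration to a Chebyshev series with Jackson damping, which makes the approximate spectral projector positive semi-definite for every interval. We determine how much can be gained by any other damping with this property. Distances are measured in the angle variable of the series. Let $L$ be the width of the interval, $\Delta$ the margin to the singular values to be suppressed, and $\omega$ the distance to the nearest end of the spectrum outside the interval. If $\Delta\le L/4$ and $\nu=\Delta/\omega\le 1/10$, every such damping of every degree $d$ has worst-case convergence factor at least $\exp(-(1+\nu)d\Delta-7\nu)$. As $\nu\to0$ the exponent is sharp, and the Jackson damping of a suitable degree attains at least 62% of the optimal rate per matrix-vector product. We then fix the interval, let $\Delta\to0$, and allow the damping to change between iterations. The optimal rate remains of order $\Delta$ if the interval contains an end of the spectrum, or contains the midpoint of the spectrum in its open middle half. For the other intervals, apart from one borderline position, a cycle of three dampings attains the order $\sqrt\Delta$, which no polynomial filter can exceed.

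## 1 Introduction

We consider the computation of the singular triplets of a large matrix $A$ whose singular values lie in a given interval $[a,b]$. FEAST-type methods [12] apply subspace iteration to an approximate spectral projector. Jia and Zhang [8] build it from the Chebyshev series of a step function, truncated at degree $d$ and damped by the Jackson factors. They prove that its eigenvalues lie in $[0,1]$ for every matrix and interval, and that the pointwise error of the series is $O(d^{-3})$. Their estimate of the number of desired singular values and their convergence theory rest on these two facts.

Many other dampings have the first property, and we call them *positive*. Some of them have exponentially small pointwise errors. It is therefore natural to ask how much faster the solver can be made by changing the damping.

Several results bear on this question. The Jackson kernel has the best resolution among positive kernels [15], and its constant for Lipschitz functions is computed in [13]. Upper error bounds for related damped series are proved in [7, 16]. Pieper et al. [11] compare particular kernels numerically, using essentially the measure of cost that we adopt. Worst-case convergence factors of rational filters are studied in [6]. Dolph [2] and Slepian [14] found the kernels with the smallest side lobes and the smallest tail mass, respectively. Eremenko and Yuditskii [4] found the asymptotics of the best polynomial approximation to a jump.

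These results do not settle the question. Subspace iteration depends on a *ratio* of filter values, and a polynomial can make this ratio small without approximating the step function at all. The tail mass of the kernel does not determine the ratio either, because a narrow interval sees only a small part of the tail. Moreover, a filter is applied many times, so a constant prefactor in a lower bound changes the resulting rate. To our knowledge, no lower bound covering all positive dampings and all degrees has been given.

In the notation of the abstract, we prove the following.

1. If $\Delta\le L/4$ and $\Delta/\omega\to0$, the best worst-case rate per unit of degree over all fixed positive dampings is $(1+o(1))\Delta$ (Theorems 4.1 and 4.2). The damping may be tailored to the interval and the margin.
2. In the same regime, the Jackson damping with $d=\lceil5\pi/(2\Delta)\rceil$ attains at least 62% of this rate (Theorem 4.3). Thus no other fixed positive damping saves more than 38% of the matrix-vector products (MVs) per digit in the worst case.
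3. For a fixed interval and $\Delta\to0$, varying the damping gives a best rate of order $\Delta$ or $\sqrt\Delta$, according to the position of the interval (Theorems 5.1 and 5.2). One borderline position is left open. Intervals of extreme singular values are on the slow side.

The lower bounds concern dampings of the series of the given interval. They do not apply to other polynomial filters; see Remark 4.1. Arithmetic is exact throughout.

Section 2 defines the convergence factors and gives a matrix on which the lower bounds are realized. Section 3 proves the inequality behind these bounds. Sections 4 and 5 treat fixed and varying dampings, and Section 6 concludes.

We write $T_k$ for the Chebyshev polynomial of degree $k$, and $\langle x\rangle$ for the distance from $x$ to $2\pi\mathbb Z$. Note that
$$\langle\theta+\varphi\rangle\ge|\theta-\varphi|=\langle\theta-\varphi\rangle\qquad\text{for }\theta,\varphi\in[0,\pi].\tag{1.1}$$

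## 2 Preliminaries and a hard matrix

Let $l$ be the increasing affine map of the spectral interval of $A^TA$ onto $[-1,1]$. The *angle* of a singular value $\sigma$ is $\theta=\arccos l(\sigma^2)$. The interval $[a,b]$ corresponds to a proper subinterval $[\beta,\alpha]$ of $[0,\pi]$, and we put
$$L=\alpha-\beta,\qquad \xi=(\alpha+\beta)/2 .$$
Let $c_j$ be the cosine coefficients of the indicator function of $[\beta,\alpha]$.

A *damping* of degree $d\ge1$ is a list of real numbers $\rho_1,\dots,\rho_d$. Its kernel and the associated measure are
$$u(\tau)=\frac12+\sum_{j=1}^d\rho_j\cos j\tau,\qquad U[x,y]=\frac1\pi\int_x^yu(\tau)\,d\tau .$$
A period has measure one. The damped series, or *filter*, is the convolution
$$q(\theta)=\frac{c_0}2+\sum_{j=1}^d\rho_jc_j\cos j\theta=U[\theta-\alpha,\theta-\beta]+U[\theta+\beta,\theta+\alpha].\tag{2.1}$$
The approximate spectral projector $P$ is the polynomial in $A^TA$ whose eigenvalues are the values of $q$ at the angles of $A$. Applying it to a vector costs $2d$ MVs.

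**Lemma 2.1.** *A damping makes $P$ positive semi-definite for every matrix and interval if and only if $u\ge0$. In that case $0<q\le1$.*

*Proof.* Necessity follows from $q(0)=2U[\beta,\alpha]$. Conversely, the two intervals in (2.1) do not overlap and lie in one period, and $u$ has finitely many zeros there. ∎

These are the positive dampings. Every nonzero, nonnegative, even trigonometric polynomial is a positive multiple of the kernel of one of them.

We call the interval *interior* if $0<\beta<\alpha<\pi$, and then set $\omega=\min\{\beta,\pi-\alpha\}$. Otherwise we call it *exterior*. Formula (2.1) is invariant under reflecting both $\theta$ and the interval about $\pi/2$. For an exterior interval we may therefore assume $\beta=0$, and we set $\omega=\pi-\alpha$.

For a margin $0<\Delta\le\omega$, let $\Omega$ be the set of $\theta\in[0,\pi]$ at distance at least $\Delta$ from $[\beta,\alpha]$. For a filter or a product of filters $Q$, define
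$$\varrho(Q)=\frac{\max_\Omega Q}{\min_{[\beta,\alpha]}Q},\qquad \hat\varrho(Q)=\frac{\max_\Omega Q}{\min\{Q(\alpha),Q(\beta)\}}\le\varrho(Q).$$
Suppose that the subspace dimension $p$ is at least the number of angles outside $\Omega$. Then $\varrho(q)$ bounds the convergence factors $\gamma_{p+1}/\gamma_i$ of [8, Theorem 5.2].

Jia and Zhang take $p$ to be $\mu\in[1.1,1.5]$ times the estimated number of desired singular values. For an interior interval and equally spaced angles, this corresponds to $\Delta\approx(\mu-1)L/2\le L/4$.

The optimal rates for fixed and varying positive dampings are
$$R_1=\sup\frac{\ln(1/\varrho(q))}{d},\qquad R_\infty=\sup\frac{\ln(1/\varrho(q_1\cdots q_k))}{d_1+\cdots+d_k}.$$
The suprema run over all positive dampings of all degrees, and over all $k$. At rate $R$, filtering costs $2p\ln10/R$ MVs per digit.

We prove upper bounds for $\varrho$ and lower bounds for $\hat\varrho$. The latter are realized on a matrix that does not depend on the dampings.

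**Lemma 2.2.** *Given the interval, $\Delta$, $N$ and $p\ge2$, there is a diagonal matrix whose first $p$ angles lie in $[\beta,\alpha]$, whose other angles lie in $\Omega$, and which has the following property. Start subspace iteration from the range of $\binom{I}{E}$, and apply positively damped filters of total degree at most $N$ and product $Q$. Then the tangent of the largest angle to the desired subspace is at least $\frac12\hat\varrho(Q)\min_{i,j}|E_{ij}|$.*

*Proof.* By compactness there is a finite subset of $\Omega$ on which every cosine polynomial of degree at most $N$ attains at least half of its maximum modulus over $\Omega$. Add the points of $\{0,\pi\}\cap\Omega$, and take this set as $\theta_{p+1},\theta_{p+2},\dots$. Take $\theta_1,\dots,\theta_p\in\{\alpha,\beta\}$, with both values occurring. The final subspace is the range of $\binom{I}{E'}$, where $E'_{ij}=E_{ij}Q(\theta_{p+i})/Q(\theta_j)$. The tangent equals $\|E'\|_2\ge\max|E'_{ij}|$. ∎

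Our constructions use the squared Dolph–Chebyshev polynomial [2]
$$K_{k,W}(\tau)=T_k^2\left(\frac{\cos(\tau/2)}{\cos(W/2)}\right),\qquad 0<W<\pi .$$
It is an even trigonometric polynomial of degree $k$. It decreases on $[0,W]$ to the value $1$, and
$$0\le K_{k,W}(\tau)\le1\ \text{ if }\langle\tau\rangle\ge W,\qquad K_{k,W}(\tau)\ge\tfrac14e^{k\sqrt{W^2-\tau^2}}\ \text{ if }|\tau|\le W.\tag{2.2}$$
For the last bound, write the argument of $T_k$ as $\cosh t$ with $t\ge0$. Then $t^2/2\ge\ln\cosh t=\int_{|\tau|/2}^{W/2}\tan x\,dx\ge(W^2-\tau^2)/8$.

We also use three classical facts [1, 5].

- **(a)** An entire function of exponential type at most $s$ that is bounded by $C$ on $\mathbb R$ is bounded by $Ce^{s|\operatorname{Im}z|}$ on $\mathbb C$.
- **(b)** A trigonometric polynomial $f$ of degree $d$ satisfies $\max|f'|\le d\max|f|$.
- **(c)** A bounded analytic function in the upper half-plane is the Poisson integral of its boundary values. If these are integrable, their integral is zero.

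## 3 An inequality for nonnegative trigonometric polynomials

The next theorem bounds the mass of a nonnegative polynomial near the origin by a weighted sum of its masses elsewhere. The square-root substitution and the pairing with a high-pass function are classical devices; see [10]. Positivity lets us use a test function that is bounded only from below. This gives the factor $e^\Lambda-1$, which stays useful at low degrees.

**Theorem 3.1.** *Let $v\ge0$ be a trigonometric polynomial of degree at most $d$, where $d\geq1$. Let $0<\Delta=x_0<x_1<\cdots\to\infty$ and $1=\phi_0\ge\phi_1\ge\cdots>0$. Suppose that $\sum_j\phi_j(x_{j+1}-x_j)$ and*
$$\Lambda=d\Delta+\frac2\pi\sum_{j\ge1}\frac{\Delta\,\ln(\phi_{j-1}/\phi_j)}{\sqrt{x_j^2-\Delta^2}}$$
*are finite. Then*
$$\int_{-\Delta}^{\Delta}v\ \le\ \frac2\pi\,(e^\Lambda-1)\sum_{j\ge0}\frac{\phi_j}{1+\phi_j}\int_{x_j\le|\tau|\le x_{j+1}}v .\tag{3.1}$$

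*Proof.* Neither side changes when $v$ is replaced by its even part, so assume that $v$ is even. Then $V(z)=v(\Delta\sqrt{1+z^2})$ is entire of exponential type at most $d\Delta$. It is bounded and nonnegative on $\mathbb R$.

For real $z$, put $\phi(z)=\phi_j$ when $x_j\le\Delta\sqrt{1+z^2}<x_{j+1}$. The function $\phi$ is even and integrable, and
$$\frac1\pi\int_{\mathbb R}\frac{\ln(1/\phi(z))}{z^2}\,dz=\Lambda-d\Delta .$$
Let $O$ be the outer function in the upper half-plane with boundary modulus $\phi$. Since $\phi$ is even, we may take $O$ positive on the imaginary axis, where
$$\ln O(iy)=\frac1\pi\int_{\mathbb R}\frac{y\ln\phi(z)}{z^2+y^2}\,dz\ge-(\Lambda-d\Delta)y .$$
Thus $B(z)=e^{id\Delta z}O(z)$ satisfies $|B|\le1$ and $e^{-\Lambda y}\le B(iy)<1$.

For $0<\kappa<1$ let $H=\kappa B/(1-\kappa B)$. Almost everywhere on $\mathbb R$,
$$\operatorname{Re}H\ge-\frac{\phi}{1+\phi},\qquad |H|\le\frac{\phi}{1-\kappa}.$$
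By (a), $VH$ is bounded in the upper half-plane, and its boundary values are integrable. Hence (c) gives
$$\pi y\,V(iy)H(iy)=\int_{\mathbb R}VH\,\frac{y^2}{z^2+y^2}\,dz=-\int_{\mathbb R}VH\,\frac{z^2}{z^2+y^2}\,dz .$$

Take $y=\sqrt{1-t^2}$ with $0\le t<1$, so that $V(iy)=v(\Delta t)\ge0$. By convexity,
$$\lim_{\kappa\to1}H(iy)\ge\frac1{e^{\Lambda y}-1}\ge\frac1{y(e^\Lambda-1)} .$$
Taking real parts and using $V\ge0$, we obtain
$$v(\Delta t)\le\frac2\pi(e^\Lambda-1)\int_0^\infty V\,\frac{\phi}{1+\phi}\,\frac{z^2}{1+z^2-t^2}\,dz .$$
Now integrate over $t$, using
$$\int_0^1\frac{z^2\,dt}{1+z^2-t^2}=\frac{z^2}{\sqrt{1+z^2}}\operatorname{arsinh}\frac1z\le\frac z{\sqrt{1+z^2}} .$$
The substitution $\tau=\Delta\sqrt{1+z^2}$ gives (3.1). ∎

**Corollary 3.2.** *Let $U$ come from a positive damping of degree $d$. Let $0<2\Delta\le\ell$, $0<y\le1$ and $\tau_0\in\mathbb R$. If $U[\tau_0-\ell,\tau_0-\Delta]\le y$ and $U[\tau_0+\Delta,\tau_0+\ell]\le y$, then*
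$$U[\tau_0-\Delta,\tau_0+\Delta]\le2y(e^\Lambda-1),\qquad \Lambda=d\Delta+C\Delta\bigl(1+\ln(1/y)\bigr),$$
*where $C$ depends only on $\ell$.*

*Proof.* Apply Theorem 3.1 to $u(\tau_0+\cdot)/\pi$, with $x_j=\ell+2\pi(j-1)$ and $\phi_j=y/(j(j+1))$ for $j\ge1$. The sum in (3.1) is at most $y+2\sum_{j\ge1}\phi_j=3y$. The bound on the exponent follows from $\sqrt{x_j^2-\Delta^2}\ge x_j/2$. ∎

## 4 Convergence with a fixed damping

Throughout this section we assume
$$\Delta\le L/4,\qquad \nu:=\Delta/\omega\le1/10.\tag{4.1}$$

### 4.1 The lower bound

**Theorem 4.1.** *Under (4.1), the filter $q$ of every positive damping of degree $d$ satisfies*
$$\hat\varrho(q)\ge\exp\bigl(-(1+\nu)d\Delta-7\nu\bigr)\qquad\text{and}\qquad\hat\varrho(q)\ge1-d\Delta .\tag{4.2}$$

*Proof.* For an interior interval put $\ell=L$ and $v(\tau)=(u(\tau)+u(\tau+2\xi))/\pi$. For an exterior interval put $\ell=2L$ and $v=u/\pi$. In both cases $v\ge0$, and (2.1) becomes
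$$f(x):=q(\alpha+x)=\int_x^{x+\ell}v .$$
Each of $f(0)$ and $f(-\ell)$ equals $q(\alpha)$ or $q(\beta)$. Let
$$m=\max_\Omega q,\qquad h=\tfrac12\bigl(f(0)+f(-\ell)\bigr),\qquad s=d\Delta .$$
Then $\hat\varrho(q)\ge m/h$. We may assume that $m<\min\{f(0),f(-\ell)\}$, since otherwise $\hat\varrho(q)\ge1$.

Put $X=\ell+2\omega-\Delta$. Because $q$ is even and $2\pi$-periodic,
$$\int_Jv\le m\quad\text{for every interval }J\subset\{\Delta\le|\tau|\le X\}\text{ of length at most }\ell .\tag{4.3}$$
Moreover,
$$0\le f\le2h\quad\text{on }\mathbb R.\tag{4.4}$$
It suffices to check this for $-\ell-\Delta\le x\le\Delta$. On $[-\ell,0]$, positivity gives $f\le f(-\ell)+f(0)$. On $[0,\Delta]$ it gives $f\le f(0)+f(\Delta)\le f(0)+m\le2h$. The remaining piece is symmetric.

Fact (b), applied to $f-h$, gives $|f'|\le dh$. Hence
$$m\ge\tfrac12\bigl(f(\Delta)+f(-\ell-\Delta)\bigr)\ge h(1-s),$$
which is the second bound in (4.2). For the first, put $\lambda=\ell/\Delta\ge4$ and $s_0=4/(\lambda+1)\le0.8$.

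*Case 1: $s\le s_0$.* Let $W=\ell/2+\Delta$ and $y=\sqrt{\Delta(\ell+\Delta)}$, and define
$$F(x)=\tfrac12\bigl(f(-\ell/2+x)+f(-\ell/2-x)\bigr),\qquad G(z)=F\bigl(\sqrt{W^2+z^2}\bigr).$$
The function $G$ is even and entire of exponential type at most $d$, and $G(iy)=F(\ell/2)=h$. On $\mathbb R$ we have $0\le G\le2h$ by (4.4). By (4.3), $G(z)\le m$ for $|z|\le2(\omega-\Delta)$, and in particular for $|z|\le1.8\,\omega$.

By (a), the residues of $G(z)/((z^2+y^2)\sin dz)$ sum to zero. With $t=dy$, this reads
$$h=t\sinh t\sum_{k\in\mathbb Z}\frac{(-1)^kG(k\pi/d)}{t^2+k^2\pi^2}.$$
Discard the terms with odd $k$, which are nonpositive. The weights of the terms with even $k$ sum to $\cosh^2(t/2)$.

Since $t^2\le4s\le3.2$, we have $\cosh^2(t/2)\le e^{t^2/4}\le e^s$ and $t\sinh t\le1.63\,t^2\le6.52\,s$. Also $\sum_{j>x}j^{-2}\le2/x$ for $x>0$. Therefore
$$h\le me^s+2h\cdot6.52\,s\sum_{|j|>0.9\omega d/\pi}\frac1{4\pi^2j^2}\le me^s+\frac{13.04\,hs}{0.9\pi\omega d}\le me^s+5\nu h .$$
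For $\nu\le1/10$ we have $-\ln(1-5\nu)\le7\nu$. Thus $\ln(h/m)\le s+7\nu$.

*Case 2: $s>s_0$.* We apply Theorem 3.1 with the following step weight. On $\Delta+j\ell\le|\tau|<\Delta+(j+1)\ell$, it is $1$ for $j=0$ and $1/(10j(j+1))$ for $j\ge1$. On $|\tau|\ge X$, it is further multiplied by $m/(20h)$.

By (4.3) and (4.4), the sum in (3.1) is at most
$$2\Bigl(\frac m2+\sum_{j\ge1}\frac{m+m/10}{10j(j+1)}\Bigr)=1.22\,m .$$
Since $2h=\int_{-\ell}^\ell v\le2m+\int_{-\Delta}^\Delta v$, it follows that
$$h/m-1\le0.39\,(e^\Lambda-1).\tag{4.5}$$

We have $\sqrt{X^2-\Delta^2}\ge2\omega$, so
$$\Lambda\le s'+\frac2\pi\Bigl(\frac{\ln20}{\sqrt{\lambda(\lambda+2)}}+\frac1\lambda\sum_{j\ge2}\frac1j\ln\frac{j+1}{j-1}\Bigr),\qquad s':=s+\frac\nu\pi\ln\frac{20h}m .$$
The inequality $\ln\frac{j+1}{j-1}\le\frac2j+\frac2{3j(j^2-1)}$ bounds the series by $2\pi^2/9-5/6<1.36$. Using $\lambda\ge4$, we get
$$\Lambda\le s'+\frac2{\pi(\lambda+1)}\Bigl(\frac{5\ln20}{\sqrt{24}}+1.7\Bigr)\le s'+0.76\,s_0 .$$
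The ratio $(e^{s'+0.76s_0}-1)/(e^{s'}-1)$ decreases in $s'$, and $s'>s_0$. Its value at $s'=s_0$ increases in $s_0$. Hence
$$\frac{e^\Lambda-1}{e^{s'}-1}\le\frac{e^{1.408}-1}{e^{0.8}-1}<2.52 .$$
As $0.39\cdot2.52<1$, relation (4.5) gives $\ln(h/m)\le s'$. Solving this inequality yields
$$\ln\frac hm\le\frac{s+\nu}{1-\nu/\pi}\le(1+\nu)s+7\nu .\qquad∎$$

### 4.2 Sharpness

**Theorem 4.2.** *Under (4.1), $\ \Delta\le R_1\le(1+8\sqrt\nu)\,\Delta$.*

*Proof.* Let $s=d\Delta$. If $s\ge\sqrt\nu$, the first bound in (4.2) gives $\ln(1/\varrho)\le(1+8\sqrt\nu)s$. If $s<\sqrt\nu$, the second gives $\ln(1/\varrho)\le-\ln(1-s)\le(1+\sqrt\nu)s$.

For the lower bound on $R_1$, take $u$ proportional to $K_{d,\Delta}$ with $d\ge1/\Delta$. If $\theta\in\Omega$, both intervals in (2.1) lie in $\{\langle\tau\rangle\ge\Delta\}$, by (1.1). If $\theta\in[\beta,\alpha]$, the first contains $[0,1/d]$ or $[-1/d,0]$. Hence (2.2) gives
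$$\varrho(q)\le\frac{2L}{e^{d\Delta-1}/(4d)}=8e\,dL\,e^{-d\Delta}.$$
Now let $d\to\infty$. ∎

**Remark 4.1.** The limitation comes from the positivity of the kernel; semi-definiteness of a single $P$ does not cause it. With $W=L/2+\Delta$, the polynomial $K_{d,W}(\theta-\xi)+K_{d,W}(\theta+\xi)$ is nonnegative. By (2.2) it has
$$\varrho\le8\exp\bigl(-d\sqrt{\Delta(L+\Delta)}\bigr).$$
Peaked filters of this kind are well known [2, 9]. Theorem 4.2 shows that every fixed positive damping is slower by a factor of at least $\sqrt{1+L/\Delta}/(1+8\sqrt\nu)$.

### 4.3 The efficiency of the Jackson damping

**Theorem 4.3.** *There is an absolute constant $\nu_0>0$ with the following property. If (4.1) holds and $\nu\le\nu_0$, the Chebyshev–Jackson filter of degree $d=\lceil5\pi/(2\Delta)\rceil$ satisfies*
$$\varrho(q)\le0.0076,\qquad \frac{\ln(1/\varrho(q))}d\ge0.62\,R_1 .$$

*Proof.* Put $\zeta=\pi/(d+2)$. The Jackson kernel [8, proof of Theorem 3.1] is
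$$u(\tau)=\frac1{d+2}\Bigl|\sum_{k=1}^{d+1}\sin(k\zeta)e^{ik\tau}\Bigr|^2=\frac{\sin^2\zeta}{d+2}\cdot\frac{\cos^2((d+2)\tau/2)}{(\cos\tau-\cos\zeta)^2}.\tag{4.6}$$

For $\alpha+\Delta\le\theta\le\pi$, both intervals in (2.1) lie in $[\Delta,\pi+\alpha]$. Together with the reflection symmetry, this gives $q\le U[\Delta,\pi]+U[\omega,\pi]$ on $\Omega$. On $[\beta,\alpha]$ we have $q\ge U[0,\Delta]=\frac12-U[\Delta,\pi]$.

Let $\nu\to0$ along any sequence of admissible parameters. Then $(d+2)\Delta\to x_*:=5\pi/2$ and $(d+2)\omega\to\infty$. Substitute $x=(d+2)\tau$ in (4.6). Dominated convergence applies, because $\cos\zeta-\cos\tau\ge(2/\pi^2-1/8)\tau^2$ on $[2\zeta,\pi]$. It gives $U[\omega,\pi]\to0$ and
$$U[\Delta,\pi]\to T:=2\pi\int_{x_*}^\infty(1+\cos x)\,w(x)\,dx,\qquad w(x)=(x^2-\pi^2)^{-2}.$$

Direct integration yields
$$\int_{x_*}^\infty w=\pi^{-3}\Bigl(\frac5{21}-\frac14\ln\frac73\Bigr)<8.48\cdot10^{-4}.$$
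The function $w=(x-\pi)^{-2}(x+\pi)^{-2}$ is completely monotone for $x>\pi$. So $w(x_*+y)=\int_0^\infty e^{-ry}\,d\eta(r)$ for a positive measure $\eta$. Since $\cos(x_*+y)=-\sin y$, the Cauchy–Schwarz inequality gives
$$-\int_{x_*}^\infty w\cos x\,dx=\int\frac{d\eta(r)}{1+r^2}\ge\frac{w(x_*)^2}{w(x_*)+w''(x_*)}=\frac1{\frac{441}{16}\pi^4+129\pi^2}>2.52\cdot10^{-4}.$$

Hence $T<0.00375$, and $\limsup\varrho(q)\le T/(\frac12-T)<0.0076$. Finally, $\ln(1/0.0076)/x_*>0.621$, and Theorem 4.2 completes the proof. ∎

**Remark 4.2.** At distance at least $\Delta$ from the jumps, the kernel $K_{d,\Delta}$ gives a pointwise error $O(de^{-d\Delta})$, by (2.2). So the bound $O(d^{-3})$ of [8] can be improved exponentially by a positive damping. Under the hypotheses of Theorem 4.3, the worst-case rate of the solver nevertheless improves by a factor of less than $1.62$.

**Remark 4.3.** The choice of degree matters. For $s=d\Delta\ge2\pi$, formula (4.6) gives $\varrho(q)\ge U[\Delta,2\Delta]\ge c\,s^{-3}$ with an absolute constant $c>0$. The Jackson rate is then $O(\Delta\ln s/s)$. Suppose that $\Delta$ is a fixed multiple of $L$ and $L\to0$. The rule $d\asymp L^{-4/3}$ of [8] then loses a factor of order at least $L^{-1/3}/\ln(1/L)$ against $R_1$.

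## 5 Convergence with varying dampings

Theorem 4.1 does not extend to products, since different filters can be large on different parts of $\Omega$. The outcome turns out to depend on the second interval in (2.1). In this section $[\beta,\alpha]$ is fixed, and all constants may depend on it.

**Theorem 5.1.** *Suppose that the interval is exterior, or that it is interior and $|\xi-\pi/2|<L/4$. There is a constant $C$ such that, for $\Delta\le1/C$, every product $Q$ of positively damped filters of total degree $N$ satisfies*
$$\hat\varrho(Q)\ge e^{-CN\Delta}.$$
*Consequently $\Delta\le R_\infty\le C\Delta$.*

*Proof.* For an exterior interval put $\ell=L/2$. For an interior one, reflect if necessary so that $0\le\pi-2\xi<L/2$, and put $\ell=L-2(\pi-2\xi)$. In both cases $0<\ell\le L$. Assume $\Delta\le\min\{\ell,\omega\}/2$.

Consider one filter $q$ of degree $d$, and let
$$y=q(\alpha+\Delta)=U[\Delta,L+\Delta]+U[2\xi+\Delta,2\xi+L+\Delta].\tag{5.1}$$
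By (2.1),
$$q(\alpha)\le y+U[0,\Delta]+U[2\xi,2\xi+\Delta].$$

We check that Corollary 3.2 applies at $\tau_0=0$ and at $\tau_0=2\xi$. Both right-hand intervals lie in the intervals of (5.1). At $\tau_0=0$, the left-hand interval is handled by evenness. It remains to consider $[2\xi-\ell,2\xi-\Delta]$.

- In the exterior case $2\xi=L$, so this interval lies in the first interval of (5.1).
- In the interior case, the map $\tau\mapsto2\pi-\tau$ preserves $U$. It sends the interval to $[2\pi-2\xi+\Delta,\,2\xi+L]$, which lies in the second interval of (5.1).

It follows that $q(\alpha)\le y\bigl(1+4(e^\Lambda-1)\bigr)\le ye^{4\Lambda}$. Since $d\ge1$ and $y\le1$, there is a constant $C_1$ with
$$\ln q(\alpha)\le C_1d\Delta+(1-C_1\Delta)\ln q(\alpha+\Delta).$$
This inequality can be summed over the factors of $Q$. With $m=\max_\Omega Q$ and $\Delta\le1/C_1$, we obtain
$$\ln\frac{Q(\alpha)}m\le C_1\Delta\Bigl(N+\ln\frac1m\Bigr).\tag{5.2}$$

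It remains to bound $m$ from below. Let $\mathcal M(q)=\exp\bigl(\frac1{2\pi}\int_{-\pi}^\pi\ln q\bigr)$ be the Mahler measure. The function $e^{id\theta}q(\theta)$ is a polynomial of degree at most $2d$ in $e^{i\theta}$, and its coefficient of degree $d$ is $L/\pi$. Vieta's and Jensen's formulas give $L/\pi\le4^d\mathcal M(q)$. As $\mathcal M$ is multiplicative,
$$\max Q\ge\mathcal M(Q)\ge\bigl(L/(4\pi)\bigr)^N .$$
The set $\Omega$ contains the fixed interval $[\pi-\omega/2,\pi]$. By the extremal growth property of Chebyshev polynomials, $\max Q\le C_2^Nm$. Hence $\ln(1/m)\le C_3N$, and (5.2) proves the bound on $\hat\varrho(Q)$. The inequality $R_\infty\ge\Delta$ follows from Theorem 4.2. ∎

For the other intervals we place the mass of two kernels near $\pm2\xi$. Each of them then resolves one end of the interval sharply. Both also create an unwanted peak near the angle $3\xi$, which a third filter removes.

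**Theorem 5.2.** *Suppose that the interval is interior and $|\xi-\pi/2|>L/4$. Put*
$$\delta=\min\{\langle2\xi\rangle,\langle4\xi\rangle\},\qquad r=\min\{L/2,\ (\delta-L)/5\}.$$
*Then $r>0$, and for $\Delta\le\min\{r,\omega/2\}$,*
$$\tfrac13\sqrt{2r\Delta}\le R_\infty\le C\sqrt\Delta .$$
*Cycles of three positive dampings suffice for the lower bound. The upper bound holds for all polynomial filters.*

*Proof.* We have $\langle2\xi\rangle=L+2\omega>L$. Also $\langle4\xi\rangle=\min\{4\xi,|4\xi-2\pi|,4\pi-4\xi\}>L$. Thus $r>0$.

Let $W=r+\Delta\le2r$ and $K=K_{k,W}$, and put
$$F(x)=\int_{x-L/2}^{x+L/2}K,\qquad M=\int_{-\pi}^\pi K,\qquad E=\int_r^WK .$$
By (2.2) and the monotonicity of $K$ on $[0,W]$:

1. $F\le M$ everywhere, and $F(x)\le L$ if $\langle x\rangle\ge L/2+W$.
2. $F(x)\ge\int_0^rK\ge rM/(2\pi)$ if $|x|\le L/2$.
3. $F(x)\ge E$ if $|x|\le L/2+r$.

Take the three positive dampings of degree $k$ whose kernels are proportional to
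$$K(\tau)\qquad\text{and}\qquad K(\tau-2\xi\pm r)+K(\tau+2\xi\mp r).$$
By (2.1), their filters are positive multiples of
$$q_0(\theta)=F(\theta-\xi)+F(\theta+\xi),$$
$$q_\pm(\theta)=F(\theta-\xi\pm r)+F(\theta+\xi\mp r)+F(\theta-3\xi\pm r)+F(\theta+3\xi\mp r).$$
Let $Q=q_0q_+q_-$.

Suppose that $\theta\in[\beta,\alpha]$. Then $|\theta-\xi|\le L/2$. One of the numbers $\theta-\xi\pm r$ has modulus at most $L/2$, and the other has modulus at most $L/2+r$. Properties 2 and 3 give
$$Q(\theta)\ge\bigl(rM/(2\pi)\bigr)^2E .$$

Suppose that $\theta\in\Omega$. We claim that one of the three factors is at most $4L$.

- If $\langle\theta-3\xi\rangle$ or $\langle\theta+3\xi\rangle$ is less than $L/2+3r$, then $\langle\theta\pm\xi\rangle>\delta-L/2-3r\ge L/2+W$. Hence $q_0(\theta)\le2L$.
- Otherwise the last two terms of $q_\pm(\theta)$ are at most $L$ each. If $\theta\ge\alpha+\Delta$, then (1.1) gives $\langle\theta\pm(\xi-r)\rangle\ge L/2+W$, so $q_+(\theta)\le4L$. If $\theta\le\beta-\Delta$, then likewise $\langle\theta\pm(\xi+r)\rangle\ge L/2+W$, so $q_-(\theta)\le4L$.

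The other two factors are at most $4M$ each. Therefore
$$\varrho(Q)\le\frac{256\pi^2L}{r^2E}.$$
By (2.2), $\liminf_{k\to\infty}k^{-1}\ln E\ge\sqrt{W^2-r^2}\ge\sqrt{2r\Delta}$. The total degree is $3k$, which proves the lower bound.

For the upper bound, let $Q$ be any cosine polynomial of degree $N$ with $|Q|\le m$ on $[\alpha+\Delta,\pi]$. The extremal growth property of Chebyshev polynomials gives
$$|Q(\alpha)|\le m\,T_{2N}\Bigl(\frac{\cos(\alpha/2)}{\cos((\alpha+\Delta)/2)}\Bigr)\le m\,e^{CN\sqrt\Delta}.\qquad∎$$

**Remark 5.1.** Each of the three dampings gives a matrix $P$ with eigenvalues in $[0,1]$ for every interval. However, $q_\pm$ do not approximate the step function, so their traces cannot serve as the singular value counts used in [3, 8]. Theorem 5.2 shows that Theorem 5.1 needs a hypothesis on the position of the interval. We do not claim that the cycle is numerically stable.

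## 6 Conclusions

We have determined how far the CJ-FEAST SVDsolver can be accelerated by a damping that keeps its approximate projector unconditionally positive semi-definite. For a fixed damping, with $\Delta\le L/4$ and $\Delta/\omega\to0$, the optimal worst-case rate is asymptotic to $\Delta$. The Jackson damping of degree about $5\pi/(2\Delta)$ already attains at least 62% of it. For varying dampings and a fixed interval, the optimal rate has order $\Delta$ or $\sqrt\Delta$, according to the position of the interval. The results depend only on the filters, so they also hold for real symmetric and Hermitian eigenvalue problems.

Three cases remain open: the sharp constant for $\Delta>L/4$, the sharp constants in Section 5, and the borderline position $|\xi-\pi/2|=L/4$ of an interior interval.
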